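# A short proof of the Hall–Hart expansion for density estimators from infinite-order moving averages

Claude

*Autonomous unpublished manuscript*

**Summary.** Hall and Hart showed that, under regularity conditions, the integrated variance of a kernel density estimator for moving average data is asymptotic to its value for independent data plus a multiple of the variance of the sample mean. We give a short, elementary proof of their theorem. An exact identity for the difference of two products yields a covariance estimate that holds at every lag and every frequency, and the theorem follows by integration. We assume that the innovations have a finite fourth moment and a characteristic function decaying at least like a power. The weights may be two-sided; infinitely many must be nonzero, and they must satisfy a weakened form of Hall and Hart's condition.

## 1. Introduction

Dependence among the observations does not alter the bias of a kernel density estimator, but it can alter the variance by an order of magnitude. Let $X_1,\dots,X_n$ have common density $f$, and consider

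$$\hat f(x)=(nh)^{-1}\sum_{j=1}^n K\{(x-X_j)/h\}. \tag{1.1}$$

Hall and Hart [4] studied this estimator when

$$X_j=\mu+\sum_{k=-\infty}^{\infty}a_k\,\xi_{k+j}, \tag{1.2}$$

where the $\xi_k$ are independent and identically distributed. Write $\bar X$ for the sample mean and $\hat f^0$ for the estimator (1.1) computed from $n$ independent observations with density $f$. Their main theorem [4, Theorem 2.1], whose conditions are recalled in Remark 2.1, states that

$$\int \operatorname{var}(\hat f)\sim\int \operatorname{var}(\hat f^0)+\operatorname{var}(\bar X)\int (f')^2 . \tag{1.3}$$

Parseval's identity reduces (1.3) to a comparison of two infinite products, namely the characteristic functions of $X_j-X_0$ and of the difference of two independent copies of $X_0$. The difficulty lies in this comparison. Hall and Hart expand the ratio of the products, splitting the factors into blocks and taking logarithms on one block. Their expansion holds only over a range of frequencies that depends on the lag, and it needs a lower bound for the characteristic function of $\xi_0$. The remaining frequencies are handled separately for each of two types of decay.

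Mielniczuk [6] later deduced the result from an expansion of the bivariate densities of the process, with conditions on the remainder. Giraitis, Koul and Surgailis [3] obtained such an expansion for one-sided moving averages with weights of power type. Their argument needs no lower bound on the characteristic function, but it again uses a frequency cut-off, three blocks of factors and a logarithmic expansion. (Our description follows Ould Haye and Philippe [7, Sect. 3], who carry that method to second order.) For related problems concerning one-sided processes, martingale and projection methods have been developed by Wu and Mielniczuk [9] and by Sang, Sang and Xu [8].

Our proof keeps the Parseval reduction of [4] and replaces the comparison. We write the difference of the products as a telescoping sum, and substitute that sum into itself once. This gives an exact identity, whose first term produces $\operatorname{var}(\bar X)$ and whose other terms are products of all factors but one, multiplied by small coefficients. Since nothing is divided by a characteristic function, there is no need for logarithms, blocks, a cut-off or separate cases.

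The theorem is stated in Sect. 2, where we also check that it contains Theorem 2.1 of [4]. Sect. 3 gives the proof, which uses no result from the papers cited.

## 2. Integrated variance of kernel estimators

The following assumptions, which are those of [4], hold throughout. In (1.2) the $\xi_k$ have mean zero and variance $\sigma^2$. The weights are real, $\sum a_k^2<\infty$, and infinitely many of them are nonzero. The kernel $K$ is bounded and integrable, with $\int K=1$. Put

$$\chi(t)=E(e^{it\xi_0}),\qquad \varphi(t)=E(e^{itX_0}),\qquad \omega(t)=\int e^{itx}K(x)\,dx .$$

The covariance at lag $j$ is $r(j)=\sigma^2\sum_k a_ka_{k+j}$, and

$$n\operatorname{var}(\bar X)=r(0)+2\sum_{j=1}^n(1-j/n)\,r(j). \tag{2.1}$$

Our condition on the innovations is that, for some $A,\gamma>0$,

$$E(\xi_0^4)<\infty\qquad\text{and}\qquad |\chi(t)|\le A(1+|t|)^{-\gamma}\quad\text{for all }t. \tag{2.2}$$

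Define

$$D_j=\sup_k|a_ka_{k+j}|+\Big(\sum_k|a_ka_{k+j}|\Big)^2,\qquad J(h)=\frac1{2\pi}\int|\omega(ht)|^2\,t^2|\varphi(t)|^2\,dt .$$

**Theorem 2.1.** *Under (2.2), $X_0$ has a continuously differentiable density $f$, and $J(h)\to\int(f')^2\in(0,\infty)$ as $h\to0$. There is a constant $C$ such that, for all $n\ge1$ and $h>0$,*

$$\Big|\int\operatorname{var}(\hat f)-\int\operatorname{var}(\hat f^0)-J(h)\operatorname{var}(\bar X)\Big|\le \frac Cn\Big(1+\sum_{j=1}^nD_j\Big). \tag{2.3}$$

*If in addition $h=h(n)\to0$ and*

$$\sum_{j=1}^nD_j=o\{n\operatorname{var}(\bar X)+h^{-1}\} \tag{2.4}$$

*as $n\to\infty$, then (1.3) holds.*

*Remark 2.1.* Hall and Hart assume that $h\to0$, $nh\to\infty$ and $E(\xi_0^4)<\infty$. They require either that $|\chi(t)|$ lie between positive multiples of two negative powers of $1+|t|$, or that $\chi$ have no zeros and $-|t|^{-c}\log|\chi(t)|$ have a positive finite limit as $|t|\to\infty$, for some $c>0$. Either alternative gives the bound on $\chi$ in (2.2). In view of (2.1), their condition on the weights is

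$$\sum_{j=1}^n\Big\{\sup_k|a_ka_{k+j}|+\sup_{|k|\ge j/2}a_k^2+\Big(\sum_k|a_ka_{k+j}|+\sum_{|k|\ge j/2}a_k^2\Big)^2\Big\}=o\{n\operatorname{var}(\bar X)\}+O(1). \tag{2.5}$$

The $j$th summand is at least $D_j$, and $O(1)=o(h^{-1})$. Hence (2.5) implies (2.4), and their theorem is contained in ours.

*Remark 2.2.* Both of our conditions are strictly weaker than their counterparts in [4]. Uniformly distributed innovations satisfy (2.2), although $\chi$ then has zeros. Every absolutely summable sequence of weights satisfies (2.4) when $h\to0$, because

$$\sum_{j\ge1}D_j\le\Big(1+\sum_k a_k^2\Big)\Big(\sum_k|a_k|\Big)^2 .$$

However, (2.5) fails if $a_{2^m}=m^{-2}$ for $m\ge1$ and all other weights vanish. In that case $\sum_j\sup_{|k|\ge j/2}a_k^2$ diverges, while $n\operatorname{var}(\bar X)$ is bounded.

*Remark 2.3.* Adding the common integrated squared bias of $\hat f$ and $\hat f^0$ to both sides of (1.3) gives, under the same conditions,

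$$\int E(\hat f-f)^2\sim\int E(\hat f^0-f)^2+\operatorname{var}(\bar X)\int(f')^2 .$$

This is the form from which Hall and Hart deduce a ceiling on the convergence rate of $\hat f$. Their lower bounds for arbitrary estimators [4, Sect. 3] are separate results and are not treated here.

*Remark 2.4.* The ingredients of the proof have familiar sources. Telescoping a difference of products is a standard device [1, Sect. 27], and is used to bound individual blocks in the method of [3, 7]. In probabilistic terms it is Lindeberg's replacement method [5]: the innovations in one of two observations are exchanged, one at a time, for independent copies. Chatterjee [2] expresses covariances by similar exchanges. The idea of obtaining rapid decay from finitely many factors, used in Lemma 3.2, occurs in [4] and [3], and the bound on $\chi$ in (2.2) is that of [3]. The simplification here comes from using the telescoping sum a second time, so that it identifies the main term as well as bounding the error.

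## 3. Proofs

*Proof of Theorem 2.1.* We establish three lemmas and then combine them. Replacing $\xi_k$ by $\xi_k/\sigma$ and $a_k$ by $\sigma a_k$ leaves the process unchanged and alters $D_j$ by at most a constant factor, so we may take $\sigma=1$. The letter $C$ denotes constants that do not depend on $j,k,t,n$ or $h$.

For $j\ge1$ and real $t$, put

$$x_k=a_kt,\qquad y_k=a_{k+j}t,\qquad u_k=\chi(x_k)\chi(-y_k),\qquad v_k=\chi(x_k-y_k),\qquad d_k=v_k-u_k .$$

Then $|u_k|\le1$ and $|v_k|\le1$. Since $|1-\chi(s)|\le s^2/2$,

$$|1-u_k|\le\tfrac12(x_k^2+y_k^2),\qquad |1-v_k|\le x_k^2+y_k^2 . \tag{3.1}$$

Thus $\sum|d_k|<\infty$, and the following products converge absolutely:

$$U=\prod_ku_k,\qquad V=\prod_kv_k,\qquad P_k=\prod_{l<k}v_l\,\prod_{l>k}u_l .$$

As $X_0-X_{-j}=\sum_k(a_k-a_{k+j})\xi_k$, independence and stationarity give

$$U=|\varphi(t)|^2,\qquad V=E\{e^{it(X_j-X_0)}\}.$$

**Lemma 3.1.** *We have*

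$$V-U=U\sum_kd_k+\sum_kd_k(1-u_k)P_k+\sum_k\sum_{l<k}d_kd_lP_l .$$

*Proof.* Since $v_lP_l=u_{l+1}P_{l+1}$, we have $d_lP_l=u_{l+1}P_{l+1}-u_lP_l$. Also $u_lP_l\to U$ as $l\to-\infty$, and $u_lP_l\to V$ as $l\to+\infty$. Summing over all $l$, and then over $l<k$, gives

$$V-U=\sum_kd_kP_k,\qquad u_kP_k=U+\sum_{l<k}d_lP_l .$$

Substitute $P_k=(1-u_k)P_k+u_kP_k$ in the first formula and use the second. □

**Lemma 3.2.** *Both $U$ and $|P_k|$ are at most $C(1+|t|)^{-6}$.*

*Proof.* Fix an integer $N$ with $\gamma(N-1)\ge6$. Let $\delta_j$ be the $N$th largest of the numbers $|a_k-a_{k+j}|$, $-\infty<k<\infty$, counted with multiplicity. If $\delta_j=0$, then $a_k=a_{k+j}$ for all large $|k|$. Since $a_k\to0$, this would force $a_k=0$ for all large $|k|$, contrary to assumption. So each $\delta_j$ is positive. Furthermore $a_k-a_{k+j}\to a_k$ as $j\to\infty$, and applying this to $N$ nonzero weights shows that $\liminf\delta_j>0$. Hence $\delta=\inf_{j\ge1}\delta_j>0$.

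For each $j$ there are therefore $N$ indices $l$ with $|x_l-y_l|\ge\delta|t|$, and so with $\max(|x_l|,|y_l|)\ge\delta|t|/2$. By (2.2), at these indices both $|u_l|$ and $|v_l|$ are at most $A(1+\delta|t|/2)^{-\gamma}$. Each of $U$ and $P_k$ contains at least $N-1$ such factors, and its other factors have modulus at most 1. □

**Lemma 3.3.** *We have $|d_k|\le2|x_ky_k|$ and $|\operatorname{Re}d_k-x_ky_k|\le C|x_ky_k|(x_k^2+y_k^2)$.*

*Proof.* The function $\chi(x-y)-\chi(x)\chi(-y)$ vanishes on both axes, so it is the integral of its mixed derivative:

$$d_k=\int_0^{x_k}\!\!\int_0^{y_k}g(p,q)\,dq\,dp,\qquad g(p,q)=\chi'(p)\chi'(-q)-\chi''(p-q).$$

Because $\xi_0$ has mean zero and unit variance, $|\chi''(s)|\le1$ and $|\chi'(s)|\le\min(1,|s|)$. Moreover

$$|1+\operatorname{Re}\chi''(s)|=E\{\xi_0^2(1-\cos s\xi_0)\}\le\tfrac12s^2E(\xi_0^4).$$

Hence $|g|\le2$ and $|\operatorname{Re}g(p,q)-1|\le C(p^2+q^2)$. Integration gives the result. □

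We now combine the lemmas. Write $c_j(t)=V-U$, and take real parts in Lemma 3.1. Note that $U=|\varphi(t)|^2$ is real and that $\sum_kx_ky_k=r(j)t^2$. By (3.1) and Lemmas 3.2 and 3.3,

$$\begin{aligned}\big|\operatorname{Re}c_j(t)-r(j)\,t^2|\varphi(t)|^2\big|&\le C(1+|t|)^{-6}\Big\{\sum_k|x_ky_k|(x_k^2+y_k^2)+\Big(\sum_k|x_ky_k|\Big)^2\Big\}\\&\le C(1+|t|)^{-2}D_j .\end{aligned} \tag{3.2}$$

The last step uses $\sum_k(x_k^2+y_k^2)=2t^2\sum_ka_k^2$. This estimate holds for every $j\ge1$ and every real $t$, and it remains only to integrate it.

Lemma 3.2 gives $|\varphi(t)|\le C(1+|t|)^{-3}$. By Fourier inversion $f$ exists and is continuously differentiable, and by Parseval's identity $2\pi\int(f')^2=\int t^2|\varphi(t)|^2\,dt\in(0,\infty)$. The function $\omega$ is bounded and continuous, with $\omega(0)=1$. Hence $J$ is bounded, and $J(h)\to\int(f')^2$ as $h\to0$ by dominated convergence.

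The Fourier transform of $\hat f$ is $\omega(ht)\,n^{-1}\sum_le^{itX_l}$, and $K$ is square integrable. Parseval's identity therefore gives

$$\int\operatorname{var}(\hat f)=\frac1{2\pi n^2}\int|\omega(ht)|^2\sum_{l=1}^n\sum_{m=1}^n\big[E\{e^{it(X_l-X_m)}\}-|\varphi(t)|^2\big]\,dt .$$

For an independent sample only the terms with $l=m$ survive, so these terms contribute

$$\int\operatorname{var}(\hat f^0)=\frac1{2\pi n}\int|\omega(ht)|^2\{1-|\varphi(t)|^2\}\,dt=(nh)^{-1}\int K^2+O(n^{-1}). \tag{3.3}$$

Grouping the other terms by lag, and using (3.2) and then (2.1), we obtain

$$\begin{aligned}\int\operatorname{var}(\hat f)-\int\operatorname{var}(\hat f^0)&=\frac1{\pi n}\sum_{j=1}^n(1-j/n)\int|\omega(ht)|^2\operatorname{Re}c_j(t)\,dt\\&=J(h)\{\operatorname{var}(\bar X)-n^{-1}r(0)\}+O\Big(n^{-1}\sum_{j=1}^nD_j\Big),\end{aligned}$$

uniformly in $n$ and $h$. This proves (2.3).

Finally, suppose that $h\to0$ and (2.4) holds. By (2.3) and the convergence of $J(h)$, the two sides of (1.3) differ by $o\{(nh)^{-1}+\operatorname{var}(\bar X)\}$. By (3.3), the right-hand side of (1.3) is eventually at least a positive constant multiple of $(nh)^{-1}+\operatorname{var}(\bar X)$. This proves (1.3). □
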